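# A short proof that progressive distillation accelerates learning sparse parity

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive distillation trains a student on successive checkpoints of a teacher. The main theorem of Panigrahi et al. (2024) says that, on sparse parity, this takes far fewer samples than distilling from the final checkpoint alone. We give a short, self-contained proof of both the upper and the lower bound, and improve the upper bound. After one gradient step the teacher is an exactly odd function, so the student's gradient sees only its linear part, which can be computed in one line. The printed statement needs two repairs, concerning the teacher's initial signs and the size of its final logits. We prove the repaired statement and justify each repair with a counterexample.

## 1. Introduction

A fully trained teacher can be a poor guide for a small student, because it reproduces the labels and so inherits their difficulty. Panigrahi et al. (2024) quantify this for $d$-sparse parity on $n$ bits and a teacher of loss $O(n^{-c})$. Their Theorem B.8 (informally, Theorem 4.1) makes two claims about a student of width $\tilde\Theta(2^dd)$. With one intermediate checkpoint, it reaches loss $\epsilon$ from $\tilde O(2^dn^2d^4\epsilon^{-2})$ samples. With only the final checkpoint, it needs $\Omega(n^{\min(2c,d)})$.

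Their proof estimates the checkpoint's correlations neuron by neuron, separately on and off the support. It imports the analysis of both training stages from Barak et al. (2022), and a lower bound from Edelman et al. (2023). In this note, one exact identity replaces the correlation estimates, and symmetry removes all higher-degree terms. A one-line recurrence replaces the Fourier gap estimate for majority, and a perceptron inequality handles the second stage. The only results used without proof are Parseval's identity, Hoeffding's inequality and Erdős's Littlewood–Offord bound.

**Related works.** The closest proof is in the conference version (Panigrahi et al., 2025). It treats the higher-degree odd terms of the checkpoint as errors to be controlled, and it lowers the exponent $d$ to $d-1$. We prove a lower bound with each exponent. Gupta & Karmalkar (2025) obtain a similar separation when the student sees projections of the teacher's hidden layer. They also use the splitting (1) and the function $\phi_b$ below, and they import the second stage and the lower bound.

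Several other ingredients are borrowed. The link between the first gradient and majority is due to Barak et al. (2022). Fitting parity on the features produced by one step follows that paper and Daniely & Malach (2020). The potential argument is Novikoff's (1962), followed by a standard online-to-batch conversion. Theorem B.1(b) is the usual statistical query argument (Kearns, 1998; Edelman et al., 2023). Sign updates for parity appear in Kou et al. (2024).

## 2. Setup

The input $x$ is uniform on $\{\pm1\}^n$, and the label is $y=\chi_S(x)=\prod_{j\in S}x_j$ with $|S|=d$. As in Barak et al. (2022), $d\ge2$ is even and $n$ is odd. Let $\sigma(t)=\max(t,0)$, $\ell(t)=\sigma(1-t)$ and $L(f)=\mathbb E\,\ell(yf(x))$. The teacher is a network

$$f(x)=\sum_{i=1}^m a_i\,\sigma(\langle w_i,x\rangle+b_i),$$

and the student has the same form with width $\tilde m$.

**Initialization.** Neurons come in pairs, indexed by $i\le m/2$. The two neurons of a pair share a vector $w_i\in\{\pm1\}^n$ and a bias $b_i$, and have output weights $1/m$ and $-1/m$. Each bias is drawn independently and uniformly from $\{k/d:k\in\mathbb Z,\ |k|<d\}$. The student is initialized in the same way.

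**Training.** Stage 1 is one batch gradient step on the first-layer weights, with weight decay that erases their initial values. Stage 2 is SGD on the output weights with batch size one. Write $g$ for the teacher after stage 1 and $f_T$ for the final teacher. We assume $L(f_T)\le\epsilon_T$.

### 2.1. Distillation strategies

Let $h$ denote the supervision supplied by the final teacher. *Progressive distillation* uses the loss $\ell(gf)$ in stage 1 and $\ell(hf)$ in stage 2. *One-shot distillation* uses $\alpha\ell(yf)+(1-\alpha)\ell(hf)$ throughout, for any $\alpha\in[0,1]$.

The upper bound counts i.i.d. samples. The lower bound, like the original one, is in the *noisy-gradient model*. There, a step charged $B$ samples returns each partial derivative $\partial_\theta$ of the population loss, with an adversarial error of at most $B^{-1/2}\max_x|\partial_\theta f(x)|$.

### 2.2. Two repairs to the statement

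**Bounded final supervision.** Small hinge loss does not force raw logits to be close to $y$. We therefore take $h$ to be either $\operatorname{sgn}f_T$ or $\operatorname{clip}f_T$, the truncation of $f_T$ to $[-1,1]$. In both cases $|h|\le1$ and $\mathbb E|h-y|\le2\epsilon_T$.

**Initial signs.** The original proof assumes, as though without loss of generality, that the teacher's vectors $w_i$ agree on $S$. With independent $w_i$, its Lemma B.5 is false, and the unmodified student can fail even with exact gradients. We prove the theorem in two settings. The first keeps the original student and the second keeps the original teacher.

- **(A) Aligned signs.** The teacher's $w_i$ agree on $S$, and the student is unmodified. Using one random vector for all pairs achieves this without knowledge of $S$.
- **(B) Independent signs.** The teacher's $w_i$ are independent and uniform, and the student rounds its first update. In each weight vector, the $d$ entries of largest magnitude become $\pm1/(2d)$ according to their signs, and the rest become zero.

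Appendix C gives the counterexamples behind both repairs.

## 3. Mechanistic Understanding: An Odd Checkpoint Transmits Only Its Linear Part

### 3.1. One formula for the first step

At initialization $f=0$, so the hinge is active on every input. Since $\langle w,x\rangle$ is an odd integer and $|b|<1$, a neuron is active exactly when $\langle w,x\rangle>0$. Thus stage 1, with supervision $z(x)$ and learning rate $\eta$ times the width, gives pair $i$ the weights $\pm\eta\,\hat G(z,w_i)$. Here $\hat G(z,w)$ is the batch average of $z(x)\mathbf 1[\langle w,x\rangle>0]\,x$. Its expectation is

$$G(z,w)=\tfrac12\,\mathbb E[z(x)\,x]+\tfrac12\,\mathbb E[z(x)\operatorname{sgn}\langle w,x\rangle\,x].\tag{1}$$

Substitute $x\mapsto-x$. If $z$ is even, as the label is, the first term vanishes and only small Fourier coefficients of majority remain. If $z$ is odd, as the checkpoint $g$ turns out to be, the second term vanishes. Every student pair then receives the linear part of $g$, whatever its own initialization.

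### 3.2. The separation

**Theorem 3.1** (Informal version of Theorem B.5). *Fix $d$. Let the teacher have loss $O(n^{-c})$ and the student have width $\tilde\Theta(2^dd)$. In setting (A) or (B), progressive distillation reaches loss $\epsilon$ with $\tilde O(n^2+1/\epsilon)$ samples, for all $\epsilon$ down to $O(n^{-c})$. If the student doubles its output weights at the end, $\tilde O(n^2)$ samples suffice for any inverse-polynomial $\epsilon$. One-shot distillation needs $\tilde\Omega(n^{\min(2c,d)})$ samples with unmodified two-stage training. With hard labels, it needs $\tilde\Omega(n^{\min(2c,d-1)})$ under any gradient-based rule, including rounding.*

**Remark 3.2.** The improvement in $\epsilon$ matters. At $\epsilon=\Theta(n^{-c})$, the bound $n^2\epsilon^{-2}$ exceeds the one-shot lower bound and gives no separation. Two limitations remain: setting (B) restricts the teacher's width to at most $\delta^2n$, where $\delta$ is the failure probability, and the lower bounds do not cover i.i.d. minibatch noise.

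## 4. Conclusion

The separation comes from the two terms of (1). The final teacher is close to an even function and acts through the small term, while the intermediate teacher is odd and acts through the large one. A lower bound for actual minibatch noise is left open.

## A. Background

**Fact A.1** (Hoeffding; Vershynin, 2018, Chapter 2). If the $X_k$ are independent and $|X_k|\le c_k$, then $\sum X_k$ deviates from its mean by more than $t$ with probability at most $2\exp(-t^2/(2\sum c_k^2))$. In particular, $\langle u,x\rangle$ has sub-Gaussian norm $O(\|u\|_2)$. An average of $B$ independent variables of sub-Gaussian norm $O(1)$ deviates from its mean by more than $t$ with probability at most $2e^{-\Omega(Bt^2)}$.

**Fact A.2.** Let $X_1,\dots,X_N\in[0,1]$ have conditional means $\mu_t$ given the past. Each of the following holds with probability at least $1-e^{-\lambda}$:

$$\sum X_t\le2\sum\mu_t+\lambda,\qquad \sum\mu_t\le2\sum X_t+2\lambda .$$

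*Proof.* By convexity, $e^{X_t}$ and $e^{-X_t}$ have conditional means at most $e^{2\mu_t}$ and $e^{-\mu_t/2}$. Apply Markov's inequality to $e^{\sum(X_t-2\mu_t)}$ and $e^{\sum(\mu_t/2-X_t)}$. ∎

**Fact A.3** (Erdős, 1945). Consider independent variables, each a fair choice between two values. Suppose that for $N$ of them the two values are at least $\Delta$ apart. Then the sum lies in a given half-open interval of length $\Delta$ with probability at most $N^{-1/2}$.

**Majority.** Let $\zeta_k=\mathbb E[x_1\cdots x_k\operatorname{sgn}(x_1+\dots+x_n)]$ and $\zeta=|\zeta_{d-1}|$. These numbers are classical (O'Donnell, 2014, Section 5.3), but we do not need their closed form.

Put $R=x_2+\dots+x_n$. Averaging over $x_1$ gives $\zeta_k=\mathbb E[x_2\cdots x_k\mathbf 1_{R=0}]$. Expanding the factor $R$ then gives

$$0=\mathbb E[x_2\cdots x_{k+1}\,R\,\mathbf 1_{R=0}]=k\zeta_k+(n-1-k)\zeta_{k+2}.$$

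Also $\zeta_1>0$, and Parseval gives $\binom n{d-1}\zeta^2\le1$. So for $n\ge2d$,

$$0<\zeta^2\le n\Big/\binom nd,\qquad|\zeta_{d+1}|\le 2d\zeta/n.\tag{2}$$

Substituting $x_j\mapsto w_jx_j$ in (1) shows that

$$G(y,w)_j=\tfrac12\chi_S(w)w_j\cdot\begin{cases}\zeta_{d-1},&j\in S,\\ \zeta_{d+1},&j\notin S.\end{cases}\tag{3}$$

## B. Formalization of Section 3

**Notation and hyperparameters.** Fix $\epsilon,\delta\in(0,1/2)$. Let $K$, and then $C$, be sufficiently large absolute constants. Inside the proofs, constants hidden by $O(\cdot)$ depend on neither. Set

$$\Lambda=2\log\frac n{\epsilon\delta},\qquad \xi=\frac1{Kd^2},\qquad\gamma=\frac{\xi}{9\sqrt{n\Lambda}},\qquad\tau_g=\frac{d\zeta\gamma}2 .$$

The upper bound assumes the following conditions, called (H).

- The dimension satisfies $n\ge Cd^4\Lambda$. In particular, $\gamma\ge2/n$.
- The teacher's first step uses $\eta=1/(d\zeta)$ and at least $2\tau_g^{-2}\log(10mn/\delta)$ samples.
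- The student has width $\tilde m\ge Cd\log(d/\delta)$.
- In setting (A), $m\ge Cd^4\log(d/\delta)$. In setting (B), $Cd^2/\delta^2\le m\le\delta^2n$.

Up to logarithms, the first two are the original conditions, where $\tau_g=O(\zeta d^{-1}n^{-1/2})$. The original widths, of order $2^dd$ times a logarithm, meet the student's condition and the teacher's condition in (A).

### B.1. Lower bound for one-shot distillation

**Theorem B.1.** *Let $n\ge\max(d^2,\tilde m)$. In the noisy-gradient model, the adversary can enforce the following.*

*(a) Suppose that unmodified stage 1 is charged*

$$B<\min\Big\{\frac1{16\epsilon_T^2},\ \frac1{8\tilde m^3}\binom nd\Big\}$$

*samples. Then $L(f)>1/2$ for every learning rate and every choice of output weights.*

*(b) Let $h=\operatorname{sgn}f_T$, and let $P=\tilde m(n+2)$ be the number of parameters. Train the student by any rule that sees the data only through gradients, with total charge at most $N\le1/(16\epsilon_T^2)$, where $N\geq1$. For uniformly random $S$, the probability that some iterate has loss at most $1/2$ is at most $5PN/\binom nd$.*

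*Proof.* Both parts use the inequality $L(f)\ge1-\mathbb E[y\operatorname{clip}f]$.

(a) Put $\tau=B^{-1/2}$ and $r=\lfloor n/\tilde m\rfloor\ge n/(2\tilde m)$. Replacing $h$ by $y$ changes each entry of $G$ by at most $2\epsilon_T<\tau/2$. So for a pair with initial vector $w$, the adversary may take $\hat G$ to be any vector within $\tau/2$ of $G(y,w)$ in each coordinate. By (2),

$$\tau^2>8\tilde m^3\zeta^2/n\ge4\tilde m^2\zeta^2/r.$$

In particular, the entries of $G(y,w)$ off $S$ have magnitude at most $d\zeta/n\le\zeta/\sqrt n\le\tau/8$.

Give each of the $\tilde m/2$ pairs its own block of $r$ coordinates outside $S$. For pair $i$, return $\frac\tau4k_i$, where the integer vector $k_i$ equals

- $4G(y,w)_j/\tau$ rounded toward zero, for $j\in S$;
- $1$ on block $i$;
- $0$ elsewhere.

This answer is legal, and $|k_{ij}|\le2\zeta/\tau$ for $j\in S$.

The student is now a function of the integers $Z_i=\langle k_i,x\rangle$. Given $x_S$, these are independent, and each is a shifted sum of $r$ random signs. Shifting such a sum by $2$ changes its law in total variation by its largest atom, by unimodality, and that atom is at most $r^{-1/2}$. Hence flipping one coordinate of $S$ changes the law of $(Z_i)_i$ by at most

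$$\frac{\tilde m}2\cdot\frac{2\zeta}\tau\cdot r^{-1/2}<\frac12 .$$

The flip negates $y$, so $\mathbb E[y\operatorname{clip}f]<1/2$.

(b) For a label $z\in\{\pm1\}$, write the derivative $\partial_\theta\ell(zf(x))$, divided by $\max_x|\partial_\theta f|$, as $p(x)+zq(x)$ with $|q|\le1$. The normalized population derivative is within $2\epsilon_T$ of $\mathbb Ep+\mathbb E[q\chi_S]$.

Fix the learner's randomness, and consider the run in which every answer is $\mathbb Ep$. This run does not depend on $S$. At a step charged $B$ samples, the answer is legal unless $|\mathbb E[q\chi_S]|>1/(2\sqrt B)$. By Parseval, this excludes at most $4B$ sets per parameter, so at most $4PN$ sets in total. By Parseval again, each of the at most $N+1$ iterates has loss at most $1/2$ for at most four sets. Finally, $4PN+4(N+1)\le5PN$. ∎

### B.2. The teacher's first stage

Let $u(w)=\hat G(y,w)/(d\zeta)$, so that teacher pair $i$ has weights $\pm u_i$ with $u_i=u(w_i)$. These weights do not depend on the biases. Define $s(w)_j=\operatorname{sgn}(\zeta_{d-1})\chi_S(w)w_j$ for $j\in S$, and $s(w)_j=0$ otherwise.

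By (2) and (3), the mean of $u(w)$ is within $1/n\le\gamma/2$ of $s(w)/(2d)$ in each coordinate. Hoeffding's inequality bounds the sampling error by $\tau_g/(d\zeta)=\gamma/2$. So with probability at least $1-\delta/5$,

$$\|u(w)-s(w)/(2d)\|_\infty\le\gamma\quad\text{for all }w\in\{\pm w_i:i\le m/2\}.\tag{4}$$

**Lemma B.2** (The curriculum). *The checkpoint $g$ is odd, and $|g(x)|\le\frac2m\sum_i|\langle u_i,x\rangle|$. The vector $v=2\,\mathbb E[g(x)x]$ satisfies*

$$v_j=\frac2m\sum_{i\le m/2}\kappa_{ij}u_{ij},\qquad\kappa_{ij}=1+\operatorname{sgn}(b_i)\,p_{ij},\tag{5}$$

*where $p_{ij}\in[0,1]$ depends only on $j$, $u_i$ and $|b_i|$.*

*Proof.* We have $g(x)=\frac1m\sum_i\phi_{b_i}(\langle u_i,x\rangle)$, where $\phi_b(t)=\sigma(b+t)-\sigma(b-t)$. This function is odd, with slope $\phi_b'(t)=1+\operatorname{sgn}(b)\mathbf 1[|t|<|b|]$ almost everywhere. That gives the first two claims. For (5), let $R=\sum_{k\ne j}u_{ik}x_k$ and let $U$ be uniform on $[-1,1]$. Then

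$$\mathbb E[\phi_b(\langle u_i,x\rangle)x_j]=\tfrac12\mathbb E[\phi_b(R+u_{ij})-\phi_b(R-u_{ij})]=u_{ij}\,\mathbb E\,\phi_b'(R+Uu_{ij}).\qquad∎$$

### B.3. The student's first stage

The student uses $\eta=4$ and $B_1=\lceil Cn^2d^4\log(n\tilde m/\delta)\rceil$ samples labelled by $g$. Write $\pm\tilde u_i$ for the resulting weights.

**Lemma B.3.** *Assume (H). With probability at least $1-3\delta/5$, all $\|\tilde u_i\|_\infty\le1$, and there is an $s\in\{0,\pm1\}^n$ with support $S$ such that*

$$\mathcal X=\{x:\ |\langle\tilde u_i,x\rangle-\pi(x)|\le\xi\text{ for all }i\},\qquad\text{where }\pi(x)=\frac{\langle s,x\rangle}{2d},$$

*has probability at least $1-2e^{-\Lambda}$.*

*Proof.* Since $g$ is odd, (1) shows that every update $4\hat G(g,w)$ has mean exactly $v$. On the event (4), $\|u_i\|_2\le1$, so $g$ has sub-Gaussian norm $O(1)$ by Lemma B.2. By Fact A.1, except with probability $\delta/5$, the weights before any rounding satisfy

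$$\|\tilde u_i-v\|_\infty\le\xi/(3n)\le\gamma\quad\text{for all }i.\tag{6}$$

By (4) and (5), $\|v\|_\infty\le1/d+2\gamma$, so $\|\tilde u_i\|_\infty\le1$.

*Setting (A).* All $s(w_i)$ equal a single vector $s$. Given the $u_i$, the variables $\kappa_{ij}\in[0,2]$ are independent over $i$. They have mean one because the biases are symmetric. By Hoeffding, except with probability $\delta/5$, their average is within $2\xi/3$ of one for every $j\in S$. Then (4) and (5) give

$$v=\frac s{2d}+e'+e,\qquad\|e'\|_1\le\xi/3,\quad\|e\|_\infty\le2\gamma .$$

Together with (6), this shows that $x\in\mathcal X$ whenever $|\langle e,x\rangle|\le\xi/3$. The latter fails with probability at most $2\exp(-\xi^2/(72n\gamma^2))\le2e^{-\Lambda}$.

*Setting (B).* Off $S$ we have $|v_j|\le2\gamma$. It suffices to show that $|v_j|>4\gamma$ on $S$. Indeed, by (6), rounding then turns every $\tilde u_i$ into the same vector $s/(2d)$, and $\mathcal X$ is the whole cube.

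Except with probability $e^{-m/16}$, at least $m/8$ teacher pairs have $b_i\ge0$. Condition on the teacher's batch, its biases and the sets $\{\pm w_i\}$. This determines whether (4) holds, and leaves the signs of the $w_i$ independent and fair.

Fix $j\in S$. Since $d$ is even, $s(-w)=-s(w)$. So when $b_i\ge0$, the two possible values of $\kappa_{ij}u_{ij}$ have opposite signs and magnitude at least $1/(4d)$. The event $|v_j|\le4\gamma$ places $\sum_i\kappa_{ij}u_{ij}$ in an interval of length $4m\gamma$. By Fact A.3 with $\Delta=1/(2d)$, the total failure probability is at most

$$e^{-m/16}+d(8dm\gamma+1)\sqrt{8/m}=O\Big(\frac d{\sqrt m}+\frac1K\sqrt{\frac mn}\Big)\le\frac\delta5.\qquad∎$$

### B.4. The student's second stage

**Lemma B.4.** *Assume (H) and the conclusion of Lemma B.3, and let $\max(\epsilon,Kd^2\epsilon_T)\le\beta\le1$. Run $T_2=\lceil Kd^4\Lambda/\beta\rceil$ steps of SGD on $\ell(hf)$ with learning rate $\eta_2=1/(4\tilde m\Lambda)$. With probability at least $1-2\delta/5$, the average $\bar f$ of the iterates satisfies*

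$$L(\bar f)\le\frac1{T_2}\sum_{t<T_2}L(f_t)\le\beta .$$

*If $\beta\le2^{-d-3}$, then also $L(2\bar f)\le\epsilon$.*

*Proof.* **A comparator.** The label is a function of $\pi(x)\in\{-\frac12,-\frac12+\frac1d,\dots,\frac12\}$, and it alternates along this grid. Linear interpolation of $2y$ has slopes $\pm4d$. Therefore

$$2y=c'\,\sigma(\tfrac12-\pi(x))+\sum_{k=-d/2}^{d/2-1}c_k\,\sigma(\pi(x)-k/d),\qquad|c'|=2,\quad|c_k|\le8d .$$

The student's biases played no part in stage 1. By Fact A.2, each bias value occurs in at least $\tilde m/(16d)$ pairs, except with probability $2de^{-\tilde m/(16d)}\le\delta/5$. Divide each coefficient equally among the neurons with the matching sign and bias. This gives output weights $a^*$ with $\|a^*\|_1\le9d^2$ and $\|a^*\|_2^2=O(d^4/\tilde m)$. Their network $f^*$ satisfies $|f^*-2y|\le9d^2\xi\le1/2$ on $\mathcal X$.

**The potential.** Let $x_t,y_t,h_t$ be the input, label and supervision at step $t$. Since $T_2\le2Kd^4\Lambda/\beta$, we have $T_2\le n/\epsilon$ and $T_2\epsilon_T\le2d^2\Lambda$. By a union bound and Fact A.2, except with probability $(2T_2+1)e^{-\Lambda}$, every $x_t$ lies in $\mathcal X$ and

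$$\sum_t|h_t-y_t|\le10d^2\Lambda .$$

Let $a^{(t)}$ be the output weights, and put $D_t=\|a^{(t)}-a^*\|_2^2$. On $\mathcal X$ every activation is at most $2$, so each update has squared length at most $4\tilde m\eta_2^2\le\eta_2$. Also $h_tf^*(x_t)\ge\frac32-\frac52|h_t-y_t|$. Whenever $h_tf_t(x_t)<1$, it follows that

$$\begin{aligned}D_{t+1}-D_t&\le2\eta_2h_t\big(f_t(x_t)-f^*(x_t)\big)+\eta_2\\&\le-2\eta_2\,\ell(h_tf_t(x_t))+5\eta_2|h_t-y_t| .\end{aligned}$$

The last bound also holds on the other steps, where the loss and the update are zero. Summing, with $D_0=O(d^4/\tilde m)$, gives

$$\max_tD_t=O(d^4/\tilde m),\qquad\sum_t\ell(h_tf_t(x_t))=O(d^4\Lambda).$$

**The population loss.** The first bound gives $\|a^{(t)}\|_1\le\sqrt{\tilde m}\,\|a^{(t)}\|_2=O(d^2)$. So for a fixed $M=O(d^2)$, we have $1+|f_t|\le M$ on $\mathcal X$ and $1+|f_t|\le Mn$ everywhere. Since $\ell$ is 1-Lipschitz,

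$$\sum_t\ell(y_tf_t(x_t))\le O(d^4\Lambda)+M\sum_t|h_t-y_t|=O(d^4\Lambda).$$

Apply Fact A.2 to $\min\{1,\ell(y_tf_t(x_t))/M\}$, and add the contribution of inputs outside $\mathcal X$. Except with probability $e^{-\Lambda}$,

$$\frac1{T_2}\sum_tL(f_t)\le\frac{O(d^4\Lambda)}{T_2}+2Mne^{-\Lambda}=O\Big(\frac\beta K+\frac{d^2\epsilon}n\Big)\le\beta .$$

Convexity gives the bound on $L(\bar f)$. The sampling failures total $(2T_2+2)e^{-\Lambda}\le\delta/5$.

**Doubling.** Suppose $\beta\le2^{-d-3}$. Each level set of $\pi$ meets $\mathcal X$ in a set of probability at least $2^{-d}-2e^{-\Lambda}\ge2^{-d-1}$. That set therefore contains a point with $y\bar f\ge3/4$. On it, $y$ is constant and $\bar f$ varies by at most $O(d^2\xi)\le1/4$. Hence $y\bar f\ge1/2$ throughout $\mathcal X$, and $L(2\bar f)\le4Mne^{-\Lambda}\le\epsilon$. ∎

### B.5. The sample complexity separation

**Theorem B.5.** *Suppose the final teacher has loss at most $\epsilon_T$ and supervises through $h$ as in Section 2.2.*

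1. *Assume (H), in setting (A) or (B). If $\epsilon\ge Kd^2\epsilon_T$, then with probability at least $1-\delta$ progressive distillation reaches loss $\epsilon$ using*

$$O\big(n^2d^4\log(n\tilde m/\delta)+d^4\Lambda/\epsilon\big)$$

*samples. If instead $\max(\epsilon,Kd^2\epsilon_T)\le2^{-d-3}$, the same holds after doubling the output weights, with $2^dd^4\Lambda$ in place of $d^4\Lambda/\epsilon$.*

2. *Fix $d$, and let $\epsilon_T=O(n^{-c})$ and $\tilde m\le n$. In the noisy-gradient model, one-shot distillation with unmodified two-stage training needs*

$$\Omega\big(\min\{n^{2c},\,n^d/\tilde m^3\}\big)$$

*samples to reach loss $1/2$, for every $\alpha$. With hard labels, any gradient-based rule that succeeds with probability $1/2$ for a random support needs $\Omega(\min\{n^{2c},n^{d-1}/\tilde m\})$ samples.*

*Proof.* For part 1, apply Lemma B.3 and then Lemma B.4, with $\beta=\epsilon$ or $\beta=2^{-d-3}$. The student uses $B_1+T_2$ samples. The teacher's loss enters only in Lemma B.4, which holds for each fixed $h$. Thus $\delta$ bounds the probability that the teacher meets its loss bound and the student fails. Part 2 is Theorem B.1. ∎

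For $\tilde m=\tilde\Theta(2^dd)$, both bounds in part 1 lie within the original $\tilde O(2^dn^2d^4\epsilon^{-2})$. The first bound in part 2 is $\Omega(n^{\min(2c,d)})$ when the width does not grow with $n$, and it loses only logarithmic factors when the width is polylogarithmic.

## C. Why the repairs are needed

This appendix is not used in the proof.

**Raw final logits.** The function $f_T=2y+\frac1d\sum_{j\in S}x_j$ has zero hinge loss, yet it has correlation $1/d$ with each support coordinate. By (1),

$$G(f_T,w)=2G(y,w)+\frac1{2d}\mathbf 1_S .$$

For large $n$, one gradient with tolerance $1/(8d)$ therefore reveals $S$. So a one-shot lower bound for raw logits cannot follow from the teacher's loss alone. The loss is all that the argument for Corollary B.7 of Panigrahi et al. (2024) uses.

**Proposition C.1** (Independent signs without rounding). *Let $d=4$, let the teacher's $w_i$ be independent and uniform, and let both first steps use exact gradients, with no rounding. For all sufficiently large $m$, with probability bounded below by a positive constant, the student has loss at least $1/16$. This holds for every student width, learning rate and choice of output weights.*

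*Proof.* With exact gradients, the magnitudes $|u_{ij}|$ depend only on whether $j\in S$. So for $j\in S$, $\kappa_{ij}$ is a function $\kappa(b_i)\in[0,2]$ of the bias alone, with mean one. The vectors $s(w_i)$ are uniform on $\{\pm1\}^S$, because $w\mapsto\chi_S(w)w$ is an involution of that cube. By (5),

$$v_S=\frac1{dm}\sum_{i\le m/2}\kappa(b_i)\,s(w_i).$$

The support correlations are therefore centered and of order $1/(d\sqrt m)$, whereas Lemma B.5 of Panigrahi et al. (2024) asserts order $1/d$. By the central limit theorem, $\sqrt m\,v_S$ is asymptotically an isotropic Gaussian. So with probability bounded below, each of its four magnitudes exceeds the sum of the preceding ones.

On this event, fix the coordinates outside $S$ and order the 16 remaining inputs by $\langle v,x\rangle$. The order is that of binary counting, so up to a global sign the labels are

$$+\,-\,-\,+\,-\,+\,+\,-\,-\,+\,+\,-\,+\,-\,-\,+ .$$

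This sequence has ten sign changes. By (1), all student weights equal $\pm\eta v/2$. There are only seven bias values, and they are symmetric about zero. The student is thus a continuous function of $\langle v,x\rangle$ with at most eight linear pieces, and it changes sign at most eight times. At least one of the 16 inputs has $yf(x)\le0$, and averaging gives $L(f)\ge1/16$. ∎
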